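# Optimal Recovery of Nonlinear Factor Models with Unknown Monotone Links at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an $n\times T$ matrix of fixed rank that is passed through an unknown increasing link and observed at about $M$ random entries, with noise level $\sigma\ge0$. The convergence theorem of Chao, Gökhan, Etesami and Habibnia for this model assumes a good starting point and leaves a bias term uncontrolled. For factors and loadings drawn from regular densities, we remove both limitations and determine the minimax error. If the link has smoothness $s\ge1$ and $d=n+T$, the optimal squared error for the factors is, up to logarithms,
$$\frac{\sigma^2d}{M}+\frac{\sigma d}{M^{s+1}}+\frac{d^2}{M^{2s+2}}.$$
We also find the optimal rate for recovering the factors and the link jointly. A polynomial-time algorithm attains both rates from $M\gg d\log d$ observations. It combines a linearly convergent block coordinate descent with least squares on pairs of nearly equal responses.

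## 1. Introduction

Factor models summarize a large panel by a few latent coordinates for each unit and each period. Ratings, test scores and sensor readings are often recorded on a scale that distorts this structure. A natural model is then
$$y_{it}=\phi^*(b_i^\top f_t)+u_{it},\tag{1}$$
where the loadings $b_i\in\mathbb R^r$, the factors $f_t\in\mathbb R^r$ and the increasing link $\phi^*$ are all unknown, and many entries are missing.

Chao et al. (2026) analyze a projected block coordinate descent (BCD) for (1), with the link in a reproducing kernel Hilbert space (RKHS). For iterates $Z_j$ started near the truth, their Theorem 1 bounds a potential by
$$\rho^j\mathcal V_0+\mathcal O\Big(\sum_{i<j}\rho^{j-i-1}\chi^2(Z_i)\Big).$$
Here $\chi(Z)$ is the distance between the true link and the best regularized link for $Z$. It is not shown to be small, so the theorem does not give consistency, even without noise. With noise, their limiting error is $\mathcal O(\chi+\sigma)$.

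Incoherence alone cannot remove this term. Let the $f_t$ take the values $e_1,\dots,e_r$ and the $b_i$ the values $e_1,\dots,e_r,ae_1,\dots,ae_r$, in equal proportions. Let the link send $0,1,a$ to $0,1,2$. All $a$ near $2$ give the same data, although the latent matrices are incoherent, perfectly conditioned and not proportional. We show that this obstruction disappears for continuously distributed factors, and we determine how accurately they can be recovered.

## 2. Related Work

**Matrix Completion & Factorization.** For a known link, the benchmark squared error is $\sigma^2d/M$ at fixed rank (Negahban and Wainwright, 2012). Factorized gradient descent with row clipping is analyzed by Zheng and Lafferty (2016). Known nonlinear links are treated by Chen et al. (2021) and Huang and Gu (2026).

**Nonlinear Factor Models.** Unknown monotone links go back to Kruskal and Shepard (1974). Ganti et al. (2015) alternate isotonic regression with gradient steps on a calibrated loss. Their prediction bound depends on the distance between the latent matrix and its transform. Our first algorithm uses the same alternation, and its basic inequality comes from the Isotron analysis (Kalai and Sastry, 2009; Kakade et al., 2011). Freeman and Kristensen (2026) identify general two-way effects up to arbitrary reparametrization.

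**Ordinal and Pairwise Methods.** Arias-Castro (2017) and Ellenberg and Jain (2019) study how well distance comparisons determine points. The latter use the scarcity of near ties to obtain lower bounds, as we do. Differencing observations with nearly equal indices is an established device for index models (Ahn et al., 2018).

**Our Contributions.** Theorem 1 gives linear convergence from a computable start, with $\chi$ replaced by an explicit vanishing error. Theorems 2 and 3 give upper and lower bounds that match up to logarithms for all noise levels $\sigma\in[0,1]$, all smoothness levels $s\ge1$, and sampling rates from nearly minimal to complete. The main tool is Lemma 2: entries with nearly equal indices determine the factors as soon as each row and column takes part in polylogarithmically many such pairs.

## 3. Model & Algorithm

### 3.1 The Data Generation Process

Let $X^*=B^*F^{*\top}$, where $B^*$ and $F^*$ have rows $b_i$ and $f_t$. We call $X^*_k$ the *index* of the entry $k=(i,t)$. Each entry belongs to the observed set $\Omega$ independently with probability $p\in(0,1]$. The errors are i.i.d., centered, $\sigma$-sub-Gaussian with $0\le\sigma\le1$, and independent of everything else.

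Put $M=pnT$, $d=n+T$ and $L=\log d$. All limits are taken along sequences with
$$M/(dL)\to\infty,\qquad \min(n,T)\gtrsim L^4.$$
The link and the noise law may vary along the sequence, so the upper bounds are uniform in them. We write "w.h.p." for "with probability tending to one". Constants $c,C$ do not depend on $n,T,p,\sigma$ or the particular link.

### 3.2 Problem Setting

Functions act entrywise. We normalize
$$\|X\|^2=\frac{\|X\|_F^2}{nT},\qquad \langle X,X'\rangle_\Omega=\frac1M\sum_{k\in\Omega}X_kX'_k .$$
For $Z=(B,F)$, let $\|B\|^2=\|B\|_F^2/n$, $\|F\|^2=\|F\|_F^2/T$ and $\|Z\|^2=\|B\|^2+\|F\|^2$. Let $X(Z)=BF^\top$, with derivative $D_Z(A,H)=AF^\top+BH^\top$. Let $\mathcal T$ be the space of matrices in the range of $D_{Z^*}$ that are orthogonal to $X^*$.

**Link Function.** Let $\Phi(\Xi)$ be the functions on $\mathbb R$ with difference quotients in $[1/\Xi,\Xi]$. With $m=\lceil s\rceil-1$, let $\mathcal H^s(\Xi)$ be the functions $\psi$ for which $|\psi(0)|$, the derivatives of orders $1,\dots,m$, and the $(s-m)$-Hölder constant of $\psi^{(m)}$ are bounded by $\Xi$.

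**Assumption 1.** $\phi^*\in\Phi(\Xi)\cap\mathcal H^s(\Xi)$ for fixed $s\ge1$ and $\Xi>1$.

The case $s=1$ requires no smoothness beyond the slope bounds. The kernel smoothness condition of Chao et al. gives $s=2$ on the range of the indices, and a Gaussian kernel gives every $s$.

**Incoherence.** We call $Z^*=(B^*,F^*)$ *incoherent* if its rows are bounded and $B^{*\top}B^*/n,\ F^{*\top}F^*/T\succeq cI$. This holds w.h.p. under the next assumption.

**Assumption 2.** The rank $r\ge2$ is fixed. The loadings and the factors are two independent i.i.d. samples. Each has a fixed, unknown density that is positive and Lipschitz on a convex body and zero outside it. The origin lies on the boundary of neither body.

Let $\mathcal X$ be the range of $b^\top f$ and $\pi$ its density. Fix a nondegenerate compact interval $J\subset\operatorname{int}\mathcal X$. Since the scale of $X^*$ can be absorbed into the link, we measure errors by
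$$\mathcal D(\hat X)=\inf_{\lambda>0}\|\hat X/\lambda-X^*\|^2,$$
$$\mathcal V(\hat\phi,\hat X)=\inf_{\lambda>0}\Big\{\|\hat X/\lambda-X^*\|^2+\int_J(\hat\phi(\lambda x)-\phi^*(x))^2dx\Big\}.$$

### 3.3 The Loss Function

**Scale Invariance.** Write an initial rank-$r$ estimate as $\bar X=X(\bar Z)$, where $\bar Z=(\bar B,\bar F)$ and $\bar B^\top\bar B=nI$. The linear map $\mathcal A(A,H)=(\bar B^\top A/n,\langle\bar F,H\rangle)$ fixes the basis and the scale. We use the calibrated loss
$$\mathcal L(\phi,Z)=\frac1M\sum_{k\in\Omega}\int_0^{X(Z)_k}(\phi(v)-y_k)\,dv+\frac12|\mathcal A(Z-\bar Z)|^2 .$$

**Matched Pairs.** Split the rows into three nearly equal groups, and likewise the columns. Two of the nine resulting blocks are *disjoint* if they share no row or column. Exactly one *third block* is then disjoint from both.

Given a tolerance $\tau$ and an interval $W$, let $\mathcal M$ be the ordered pairs $(k,l)$ of observed entries in disjoint blocks with $y_k,y_l\in W$ and $|y_k-y_l|\le\tau$. Put
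$$(\partial X)_{kl}=X_k-X_l,\qquad \|R\|_{\mathcal M}^2=\frac1{M^2\tau}\sum_{(k,l)\in\mathcal M}R_{kl}^2 .$$
For an estimated inverse link $g$, the *pair step* sends $Z$ to $\mathcal P_{\mathcal C}(Z+\hat\vartheta)$, where
$$\hat\vartheta\in\arg\min_\vartheta\ \|\partial(X(Z)+D_Z\vartheta-g(y))\|_{\mathcal M}^2+|\mathcal A(Z+\vartheta-\bar Z)|^2 .$$
Here $\mathcal P_{\mathcal C}$ projects onto the set $\mathcal C$ of $Z$ with row norms at most $\beta$, a sufficiently large constant. We allow $(W,g)$ to depend on the unordered pair of blocks.

### 3.4 Algorithm

**Initialization.** Let $Y$ be the zero-filled data matrix and $[\cdot]_K$ a best rank-$K$ approximation. Set $\hat\Theta=[Y/p]_K$ with $K=\lceil\sqrt{M/d}\rceil$, a spectral estimate in the spirit of Chatterjee (2015).

Let $\mathcal N$ be the continuous piecewise linear functions with knots in $L^{-1/4}\mathbb Z\cap[-L^{1/4},L^{1/4}]$, slopes in $\{1/\Xi,\Xi\}$, and $g(0)\in L^{-1/4}\mathbb Z\cap[-\Xi^2,\Xi^2]$. There are $d^{o(1)}$ of them. Choose $g\in\mathcal N$ minimizing $\|g(\hat\Theta)-[g(\hat\Theta)]_r\|$, and set $\bar X=[g(\hat\Theta)]_r$.

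**Algorithm 1 (Projected BCD).** Let $\Xi_1=2\Xi^3$ and $Z_0=\mathcal P_{\mathcal C}(\bar Z)$. With a sufficiently small constant step $\zeta$, iterate
$$\phi_j\in\arg\min_{\phi\in\Phi(\Xi_1)}\|y-\phi(X(Z_j))\|_\Omega,\qquad Z_{j+1}=\mathcal P_{\mathcal C}\big(Z_j-\zeta\nabla_Z\mathcal L(\phi_j,Z_j)\big).$$

For the refinement, let $\mathcal S$ be the splines of degree $\lceil s\rceil$ with knots $\mathbb Z/M$ that lie in $\mathcal H^s(\beta)$, and put
$$\tau_*=\beta\max\{\sigma\sqrt L,\ dL^4/M^2,\ \min(\sigma M^{s-1},M^{-1})\}.$$

**Algorithm 2 (Refinement).** Run Algorithm 1 for $\lceil L^2\rceil$ iterations, then proceed according to the noise level.

1. If $\sigma^2>M/d^3$, keep $Z$.
2. If $M^{-2}<\sigma^2\le M/d^3$, take one pair step with $\tau=\tau_*$, $W=\mathbb R$ and $g=0$.
3. If $\sigma\le1/M$, do the following.
   - *Warm-up.* Let $W$ run from the $1/\beta$ quantile to the $1-1/\beta$ quantile of the responses. Alternate $\lceil L^2\rceil$ times between fitting $g\in\arg\min_{\mathcal S}\|X(Z)-g(y)\|_\Omega$ and a pair step with $\tau=\beta L^3/M$. Refit $g$ at the end.
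   - *Cross-fitting.* Run Algorithm 1 and the warm-up on each block $\mathsf c$ alone, obtaining $(X^{\mathsf c},g^{\mathsf c},W^{\mathsf c})$. Put $\hat\alpha_{\mathsf c}=\|X(Z)|_{\mathsf c}\|_F/\|X^{\mathsf c}\|_F$.
   - *Last step.* Take one pair step on the full data with $\tau=\tau_*$. For each pair of blocks use $(W^{\mathsf c},\hat\alpha_{\mathsf c}g^{\mathsf c})$ from their third block.

Return the resulting $\hat Z$, the matrix $\hat X=X(\hat Z)$, and $\hat\phi\in\arg\min_{\mathcal S}\|y-\phi(\hat X)\|_\Omega$.

Every operation is a singular value decomposition or a convex program of polynomial size.

## 4. Theoretical Results

We first establish identifiability, then convergence, and finally the optimal rates.

### 4.1 Identifiability

**Lemma 1.** *Under Assumption 2, a function $\psi$ equals $\alpha x$ almost everywhere on $\mathcal X$, for some $\alpha$, in each of these cases:*

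*(i) $\psi$ is continuous and strictly increasing, and the kernel $\psi(b^\top f)$ has rank at most $r$;*

*(ii) $\psi(b^\top f)=a(b)^\top f+b^\top h(f)$ almost surely, with $a,h$ square integrable.*

See Appendix B.1. The next lemma carries (ii) to the sample, at scales that can be far below the typical spacing $1/M$ of the indices. A *$w$-bin* is a dyadic interval of length $w$. Let $w_1$ be dyadic with $L^3/M\le w_1<2L^3/M$.

**Lemma 2.** *Under Assumption 2 there are $c>0$ and a compact interval $J_0\subset\operatorname{int}\mathcal X$ with the following property. For dyadic $w\to0$ with $w\ge dL^4/M^2$, w.h.p.*
$$\frac1{M^2w}\sum_{(k,l)}(\Delta_k-\Delta_l)^2\ge c\|\Delta\|^2\qquad\text{for all }\Delta\in\mathcal T.$$
*The sum runs over observed entries in disjoint blocks whose indices share a $w$-bin meeting $J_0$. Moreover, the histogram of the observed indices on $w_1$-bins converges uniformly to $\pi$ in probability.*

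See Appendix B.2. Call the sample *$\omega$-rigid* if, for a fixed $\gamma>0$,
$$\gamma\|\Delta\|\le\|\Delta-\psi(X^*)\|_\Omega+\omega\operatorname{Lip}(\psi)\quad\text{for all }\Delta\in\mathcal T\text{ and Lipschitz }\psi.\tag{2}$$

Lemma 2 gives (2) with $\omega=Cw_1$. Indeed, put $v=\Delta-\psi(X^*)$. Entries in a common $w_1$-bin satisfy $|\Delta_k-\Delta_l|\le|v_k|+|v_l|+w_1\operatorname{Lip}(\psi)$, and each bin holds at most $CMw_1$ observations. Now square and sum.

**Lemma 3.** *(i) Under Assumptions 1 and 2, $\|\bar X-\bar\lambda X^*\|=o_P(1)$ for some $\bar\lambda\in[\Xi^{-2},\Xi^2]$.*

*(ii) Let $Z^*$ be incoherent and $\delta_0=\|\bar X-\bar\lambda X^*\|\le c$ for such a $\bar\lambda$. There are $\lambda\in[\bar\lambda/2,2\bar\lambda]$ and a matrix $S$, with $S$ and $S^{-1}$ bounded, such that*
$$Z^\circ=(B^*S^{-1},\lambda F^*S^\top)$$
*lies in $\mathcal C$ and satisfies $\mathcal A(Z^\circ-\bar Z)=0$ and $\|Z^\circ-\bar Z\|\le C\delta_0$. With $D=D_{Z^\circ}$,*
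$$\|\vartheta\|\le C\Big(|\mathcal A\vartheta|+\min_\alpha\|D\vartheta-\alpha X^*\|\Big)\quad\text{for all }\vartheta.\tag{3}$$

See Appendix B.3. Thus $Z^\circ$ is the truth in the normalization chosen by the algorithm. We write $X^\circ=\lambda X^*$ and $\phi^\circ=\phi^*(\cdot/\lambda)\in\Phi(\Xi_1)$.

### 4.2 Lyapunov-based Analysis

Define
$$\epsilon_s^2=\frac{\sigma^2d}{M}+\Big(\frac{\sigma^2}{M}\Big)^{\frac{2s}{2s+1}},\qquad \mathcal V_j=\|Z_j-Z^\circ\|^2+\|\phi_j(\lambda X^*)-\phi^*(X^*)\|_\Omega^2 .$$

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Suppose that w.h.p. $Z^*$ is incoherent, the sample is $\omega$-rigid with $\omega\to0$, and $\delta_0\le c$. Then there is a constant $\rho<1$ such that Algorithm 1 satisfies, simultaneously for all $j$,*
$$\mathcal V_j\le C\rho^j+O_P(\epsilon_1^2+\omega^2).$$

*(ii) Under Assumption 2 these hypotheses hold with $\omega=CL^3/M$, and the same bound holds for $\mathcal V(\phi_j,X(Z_j))$.*

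See Appendix C. Part (i) allows deterministic factors. Unlike $\chi$, the quantity $\omega$ depends on neither the link nor the iterates. For $\sigma^2\ge L^4M/d^3$, which includes every fixed positive noise level, the limiting error in (ii) is $O_P(\sigma^2d/M)$ with no logarithm.

### 4.3 Noiseless and Noisy Observation

Our main result covers both settings. Put
$$\mathfrak R=\frac{\sigma^2d}{M}+\frac{\sigma d}{M^{s+1}}+\frac{d^2}{M^{2s+2}},\qquad \mathfrak J=\epsilon_s^2+M^{-2s}.$$

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 satisfies*
$$\|\hat Z-Z^\circ\|^2+\mathcal D(\hat X)=O_P(L^C\mathfrak R),\qquad \mathcal V(\hat\phi,\hat X)=O_P(L^C\mathfrak J).$$

**Theorem 3.** *Fix any laws satisfying Assumption 2, and let the noise be $N(0,\sigma^2)$. For large $d$ and every estimator, each of the following holds with probability at least $c$ under some link satisfying Assumption 1:*
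$$\mathcal D(\hat X)\ge c\Big(\frac{\sigma^2d}{M}+\frac{\mathfrak R}{L^{2s+2}}\Big),\qquad \mathcal V(\hat\phi,\hat X)\ge c\,\mathfrak J .$$

See Appendices D and E. Up to logarithms, the factor error has three regimes.

| Noise level | Minimax squared error |
|---|---|
| $\sigma\ge M^{-s}$ | $\sigma^2d/M$, as for a known link |
| $d/M^{s+1}\le\sigma\le M^{-s}$ | $\sigma d/M^{s+1}$ |
| $0\le\sigma\le d/M^{s+1}$ | $d^2/M^{2s+2}$ |

For example, a complete noiseless $n\times n$ panel with $s=2$ determines the factors to root mean square error $n^{-5}$, up to logarithms.

## 5. Conclusion

For continuously distributed factors, model (1) can be learned in polynomial time at the minimax rate up to logarithms, without an assumed starting point or an uncontrolled bias.

The results have limitations. The rank is fixed, and the constants depend on the two densities. Algorithm 2 uses $\sigma$ and $s$, and we have not optimized its logarithms. Our guarantees concern a modified BCD, and they measure the link in $L^2$ rather than in an RKHS norm.

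# Appendix

## A. Helper Lemmas

Let $z$ be a loading or a factor, and let $z'$ be an independent vector of the other kind. Given $z$, let $\pi_z$ be the density of $z^\top z'$, and put $q_z(x)=\pi_z(x)\,\mathbb E[z'\mid z,\ z^\top z'=x]$.

**Lemma 4.** *Under Assumption 2:*

*(i) $\pi_z,|q_z|\le C/|z|$. Translation by $v$ changes each of $\pi_z,q_z$ by at most $C\min(1,|v|/|z|)$ in $L^1$. Also $\mathbb P(|z|\le v)\le Cv^2$, so $\mathbb E|z|^{-1}<\infty$.*

*(ii) The indices of two distinct entries fall in two given intervals of length $v\ge d^{-C}$ with probability at most $Cv^2L$.*

*(iii) $\pi$ is continuous on $\mathbb R$ and positive on $\operatorname{int}\mathcal X$. Averages of i.i.d. copies of $\pi_z$ converge uniformly to $\pi$ in probability.*

*(iv) For a sample $z_1,\dots,z_N$, there is a map $z\mapsto i(z)$ that sends the population law to the uniform law on $[N]$ and satisfies $\operatorname{ess\,sup}|z_{i(z)}-z|=o_P(1)$.*

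*Proof.* Both functions in (i) equal $|z|^{-1}$ times the integral, over a hyperplane, of a bounded, compactly supported function of bounded variation. Translation by $v$ moves the hyperplane by $|v|/|z|$. The last claim of (i) uses $r\ge2$.

In (ii), the indices are either independent or conditionally independent given a shared $z$. In the second case use $\mathbb E\min(1,Cv/|z|)^2\le Cv^2L$.

For (iii), $\pi_z$ is continuous at $x$ unless $\{z':z^\top z'=x\}$ is a supporting hyperplane. For fixed $x\ne0$, each ray contains at most two such $z$. For $x=0$, there are none if the origin is inside the body, and they lie on the boundaries of two convex cones if it is outside. So they form a null set. Lemma 2.4 of Newey and McFadden (1994) states that almost sure continuity at each point of a compact set, with an integrable envelope, gives a continuous mean and a uniform law of large numbers. Positivity holds because every $x\in\operatorname{int}\mathcal X$ equals $b^\top f$ for interior points $b$ and $f\ne0$.

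Part (iv) follows from Theorem 1.1 of García Trillos and Slepčev (2015), which gives $\infty$-Wasserstein convergence for densities bounded above and below on bounded connected Lipschitz domains. ∎

**Lemma 5.** *Let all dimensions and sample sizes be at most $d^C$.*

*(i) For independent positive semidefinite matrices $T_i$, put $\mu=\|\sum\mathbb ET_i\|_{\rm op}$ and $\nu=\mathbb E\max\|T_i\|_{\rm op}$. Then*
$$\mathbb E\Big\|\sum T_i\Big\|_{\rm op}\le C(\mu+L\nu),\qquad \mathbb E\Big\|\sum(T_i-\mathbb ET_i)\Big\|_{\rm op}\le C(\sqrt{L\mu\nu}+L\nu).$$

*(ii) Let $(x_i)_{i\le N}$ and $(x'_j)_{j\le N'}$ be independent i.i.d. samples with second moments $\Sigma,\Sigma'$. For $G_{ij}=\langle x_i,x_j'\rangle/\sqrt{NN'}$,*
$$\mathbb E\|G\|_{\rm op}^2\le C\|\Sigma\|_{\rm op}\|\Sigma'\|_{\rm op}+CL\,\mathbb E\big(\max_i|G_{i\cdot}|^2+\max_j|G_{\cdot j}|^2\big).$$

*Proof.* The first bound is Theorem 5.1(1) of Tropp (2016). The second follows from it by symmetrization, the matrix Khintchine inequality, and $\|\sum T_i^2\|_{\rm op}\le\max\|T_i\|_{\rm op}\|\sum T_i\|_{\rm op}$.

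For (ii) we condition twice, an approach close to that of Kaushik et al. (2025). Apply (i) to the rows of $G$ given $x'$. The conditional mean of $G^\top G$ has the same norm as $N'^{-1}\sum_j(\Sigma^{1/2}x'_j)^{\otimes2}$. Apply (i) to this sum, using $|\Sigma^{1/2}x_j'|^2/N'=\mathbb E[|G_{\cdot j}|^2\mid x']$ and Jensen's inequality. ∎

**Lemma 6.** *Put $\sigma_1=4\sigma\sqrt L$. The following hold uniformly over $Z,Z'$ and $\theta=(A,H)$ whose rows are bounded by a given constant.*

*(i) W.h.p. $|\Omega|\asymp M$, $\max|u_k|\le\sigma_1$, $\|D_Z\vartheta\|_\Omega\le C\|\vartheta\|$ for all $\vartheta$, and $\|X(Z)-X(Z')\|_\Omega\le C\|Z-Z'\|$.*

*(ii) $\|Y/p-\phi^*(X^*)\|_{\rm op}=O_P(\sqrt{d/p})$ and $\|AH^\top\|_\Omega^2\le\|\theta\|^4+o_P(1)\|\theta\|^2$. For arbitrary $A',H'$, we have $|\langle u,A'H'^\top\rangle_\Omega|\le O_P(\epsilon_1)\|A'\|\|H'\|$.*

*(iii) Fix any $s\ge1$. W.h.p. every $v=\psi(X(Z))-\psi_0(X^*)$ with $\psi,\psi_0\in\mathcal H^s(C)$ satisfies*
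$$|\langle u,v\rangle_\Omega|\le C\epsilon_s(\|v\|_\Omega+\|Z-Z^*\|+\epsilon_s).$$
*The same holds with $Z^\circ$ in place of $Z^*$.*

*Proof.* By Chernoff's bound, w.h.p. each row has at most $2pT$ observations and each column at most $2pn$. This and a union bound for the noise give (i).

A matrix with independent centered $\sigma$-sub-Gaussian entries, supported on at most $m$ positions per row and column, has expected norm at most $C\sigma(\sqrt m+\sqrt L)$ (Bandeira and van Handel, 2016, Corollary 3.3). Apply this given $\Omega$. The zero-filled noise has norm $O_P(\sigma\sqrt{pd})$. After symmetrization, $\mathbf 1_\Omega-p$ and $(\mathbf 1_\Omega-p)\circ\phi^*(X^*)$ have norm $O_P(\sqrt{pd})$. This gives the first and last claims of (ii), and also
$$\frac1M\sum_{(i,t)\in\Omega}|a_i|^2|h_t|^2\le\|A\|^2\|H\|^2+O_P(\sqrt{d/M})\|A\|\|H\|.$$

For (iii), assume $\sigma>0$ and restrict to $\|v\|_\Omega+\|Z-Z^*\|\le a$, where $a\ge\epsilon_s$. By (i), this set has $\eta$-entropy at most $C\eta^{-1/s}+Cd\log(Ca/\eta)$ in $\|\cdot\|_\Omega$. Dudley's tail inequality bounds the supremum by
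$$C\sigma M^{-1/2}\big(a^{1-1/(2s)}+a\sqrt d\big)+C\epsilon_sa\le C\epsilon_sa,$$
except with probability $2\exp(-M\epsilon_s^2/\sigma^2)$. Since $M\epsilon_s^2/\sigma^2\ge\max(d,\epsilon_s^{-1/s})$, we can sum over the $O(\log(C/\epsilon_s))$ dyadic values of $a$.

Finally, the bounded linear map $(B,F)\mapsto(BS,FS^{-\top}/\lambda)$ sends $Z^\circ$ to $Z^*$ and divides $X(Z)$ by $\lambda$. Absorb $\lambda$ into $\psi$. ∎

**Lemma 7.** *Let $\psi\in\mathcal H^s(C)$. On an interval $I$ of length $w\le1$,*
$$\operatorname{Lip}_I(\psi)\le C(w^{-3/2}\|\psi\|_{L^2(I)}+w^{s-1}).$$
*For compact $J'\subset\operatorname{int}\mathcal X$, the histogram convergence in Lemma 2 implies that w.h.p. all such $\psi$ satisfy*
$$\|\psi\|_{L^2(J')}\le C(\|\psi(X^*)\|_\Omega+w_1^s).$$

*Proof.* For the first bound, subtract the Taylor polynomial of degree $m=\lceil s\rceil-1$ and use the equivalence of norms on polynomials.

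For the second, cover $J'$ by groups of $2m+1$ consecutive $w_1$-bins. Each bin holds at least $cMw_1$ observed indices. In every other bin choose the one minimizing $|\psi|$. Lagrange interpolation bounds $|\psi|$ on the group by $C$ times the sum of these $m+1$ values, plus $Cw_1^s$. Square and sum. ∎

We also use a standard property of spline quasi-interpolants (de Boor, 2001). For $\beta$ large, each function in a given ball $\mathcal H^s(C)$ is uniformly within $C'M^{-s}$ of an element of $\mathcal S$.

## B. Proofs of Lemmas 1–3

### B.1 Proof of Lemma 1

In both cases, for almost every $f$, the function $b\mapsto\psi(b^\top f)$ lies in a fixed space of dimension at most $2r$. We use the classical ridge-function argument (Diaconis and Shahshahani, 1984).

Fix $x_0=b_0^\top f_0$ with interior points $b_0$ and $f_0\ne0$. Choose $2r+1$ admissible, pairwise nonparallel vectors $f_j$ near $f_0$. They satisfy a nontrivial relation $\sum_j\alpha_j\psi(b^\top f_j)=0$, say with $\alpha_1\neq0$. For each $j\ne1$, differentiate in a direction orthogonal to $f_j$ but not to $f_1$. This gives $\psi^{(2r)}=0$ near $x_0$ as a distribution. Hence $\psi$ is a polynomial $\sum_j\psi_jx^j$ on $\mathcal X$, and
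$$\psi(b^\top f)=\sum_j\psi_j\sum_{|\mathbf m|=j}\binom{j}{\mathbf m}b^{\mathbf m}f^{\mathbf m}.$$

This kernel has rank $\sum_{j:\psi_j\ne0}\binom{r+j-1}{j}$. Since $r\ge2$, a nonconstant $\psi$ gives rank at most $r$ only if $\psi=\psi_1x$. This proves (i).

For (ii), project off the linear functions in each variable. The kernel $a(b)^\top f+b^\top h(f)$ becomes zero, while the projected monomials of degree other than one remain linearly independent. So $\psi_j=0$ for $j\neq1$. ∎

### B.2 Proof of Lemma 2

**Step 1: the population inequality.** For square integrable $\theta=(a,h)$, put $x=b^\top f$, $\Delta_\theta=a(b)^\top f+b^\top h(f)$ and $m_\theta(x)=\pi(x)\mathbb E[\Delta_\theta\mid x]$. Define
$$V(\theta)=\mathbb E[\pi(x)\operatorname{Var}(\Delta_\theta\mid x)]=\mathbb E[\pi(x)\Delta_\theta^2]-\|m_\theta\|_2^2 .$$

The matrix $\mathbb E_f[\pi(b^\top f)ff^\top]$ is continuous in $b$ and positive definite on the support, by Lemma 4(iii). This includes $b=0$, which can only be an interior point. The same holds with $b$ and $f$ exchanged.

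The cross term in $\mathbb E[\pi\Delta_\theta^2]$ has a bounded kernel. The map $\theta\mapsto m_\theta$ is Hilbert–Schmidt, because $\mathbb E\|q_z\|_2^2\le C\mathbb E|z|^{-1}$. So the nonnegative form $V$ is a coercive form plus a compact one, and it is therefore coercive off its kernel. (Compactness plays the same role in Breiman and Friedman, 1985.) By Lemma 1(ii),
$$V(\theta)\ge c\min_\alpha\mathbb E(\Delta_\theta-\alpha x)^2.\tag{4}$$

**Step 2: counts.** Fix two disjoint blocks, labeled $1$ and $2$. They are independent. Block $\nu$ has observed set $\Omega_\nu$, of expected size $M_\nu\asymp M$.

A *line* $\ell$ is a row or column of a block. Let $z_\ell$ be its vector, $N_\ell$ the number of lines parallel to it in the block, and $\mu_\ell=M_\nu/N_\ell$. Its *crossing vectors* are those of the perpendicular lines. Call $\ell$ *regular* if $|z_\ell|\ge N_\ell^{-2/3}$. By Lemma 4(i), w.h.p. all lines are regular.

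Let $\kappa(x,x')=w^{-1}\mathbf 1\{x,x'\text{ share a }w\text{-bin}\}$, the kernel of the projection $\Pi_w$ onto step functions. Put
$$\hat\pi_\ell=\frac{\mathbf 1\{\ell\text{ regular}\}}{\mu_\ell}\sum_{k\in\Omega\cap\ell}\kappa(X_k^*,\cdot).$$
Given $z_\ell$, the entries of $\ell$ are independent. For a fixed step function $v\ge0$, Bernstein's inequality gives
$$\|\hat\pi_\ell\|_1\le2,\qquad\langle\hat\pi_\ell,v\rangle\le C\big(N_\ell^{2/3}\|v\|_1+L\|v\|_\infty/\mu_\ell\big),$$
except with probability $d^{-C'}$, where $C'$ is as large as we wish. Take first $v=\kappa(x,\cdot)$, and then $v=\hat\pi_{\ell'}$ for a line $\ell'$ of the other block. For all lines,
$$\frac{\|\hat\pi_\ell\|_\infty}{N_\ell}\le C\Big(N_\ell^{-1/3}+\frac L{Mw}\Big),\tag{5}$$
$$\frac{\langle\hat\pi_\ell,\hat\pi_{\ell'}\rangle}{N_\ell}\le C\Big(N_\ell^{-1/3}+\frac{Ld^{2/3}}M+\frac{L^2d}{M^2w}\Big)\le CL^{-4/3}.\tag{6}$$
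These quantities are always at most $d^C$, so the exceptional event is negligible in expectations too.

Let $\hat\pi^{(\nu)}$ be the average of $\hat\pi_\ell$ over the rows of block $\nu$. Given the column vectors, its mean is uniformly $\pi+o_P(1)$ by Lemma 4(iii). Here discarding irregular rows changes $\pi_f$ by at most $CN_\ell^{-2/3}/|f|$. For $w=w_1$, apply Lemma 5(i) to the diagonal matrices formed by the values of $\hat\pi_\ell/N_\ell$. By (5), this proves the histogram claim.

Now let $\Delta=D_{Z^*}\theta$ with $\theta=(A,H)$ and $\|\theta\|\le1$. All errors below are uniform in $\theta$. When all lines are regular,
$$Q_{12}:=\frac1{M_1M_2}\sum_{k\in\Omega_1,\,l\in\Omega_2}\kappa(X_k^*,X_l^*)(\Delta_k-\Delta_l)^2=S_1+S_2-2\langle\hat m_1,\hat m_2\rangle,$$
where
$$S_\nu=\frac1{M_\nu}\sum_{k\in\Omega_\nu}\hat\pi^{(3-\nu)}(X_k^*)\Delta_k^2,\qquad \hat m_\nu=\frac1{M_\nu}\sum_{k\in\Omega_\nu}\Delta_k\,\kappa(X_k^*,\cdot).$$

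**Step 3: the square terms.** Condition on block 1, with its lines regular, and on the column vectors of block 2. Then $S_1$ is a sum of independent nonnegative quadratic forms in $\theta$, one for each row of block 2. Since $\Delta_{it}^2\le C(|a_i|^2+|h_t|^2)$, (6) bounds their norms by $CL^{-4/3}$. By Lemma 5(i), replacing $\hat\pi^{(2)}$ by $\pi$ costs $o_P(1)$.

Apply Lemma 5(i) again, now to the sampling indicators, whose summands have norm at most $Cd/M$. We obtain
$$S_\nu=\operatorname*{avg}_{k\in\text{block }\nu}\pi(X_k^*)\Delta_k^2+o_P(1).\tag{7}$$
The same proof applies with the indicator of a fixed set of index values inserted on both sides.

**Step 4: the fine part of the cross term.** Fix a dyadic $\eta$. Each $\hat m_\nu$ is a sum of $2r$ expressions $N^{-1}\sum_\ell\alpha_\ell\xi_\ell$ over $N$ parallel lines. Here $\alpha_\ell$ is one coordinate of the corresponding row of $\theta$. The function $\xi_\ell$ is $\hat\pi_\ell$ with each term weighted by that coordinate of its crossing vector, so $|\xi_\ell|\le C\hat\pi_\ell$.

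Given the crossing vectors, the $x_\ell=(I-\Pi_\eta)\xi_\ell$ are i.i.d. Let $\Sigma$ be their second moment. To bound it, let $K_{z,z'}$ be the integral operator whose kernel is the joint density of two indices in one line with crossing vectors $z,z'$. By Cauchy–Schwarz, $\|K_{z,z'}\|_{\rm op}\le C(|z||z'|)^{-1/2}$. For linearly independent $z,z'$ the kernel is bounded with compact support, so the operator is compact. Dominated convergence gives
$$e(\eta):=\mathbb E\|K_{z,z'}(I-\Pi_\eta)\|_{\rm op}\to0\qquad(\eta\to0).$$
For a step function $v$ with $\Pi_\eta v=0$, drop the regularity indicator from $\langle x_\ell,v\rangle^2$ and expand the square. The diagonal and off-diagonal terms give, respectively, the two terms of
$$\mathbb E\|\Sigma\|_{\rm op}\le C/\mu_\ell+Ce(\eta).$$

Take one family from each block and form $G$ as in Lemma 5(ii). We have $|\langle x_\ell,x_{\ell'}\rangle|\le C\langle\hat\pi_\ell,\hat\pi_{\ell'}\rangle+C/\eta$. By (6),
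$$|G_{\ell\cdot}|^2\le CL^{-4/3}\cdot\frac1{N'}\sum_{\ell'}\langle\hat\pi_\ell,\hat\pi_{\ell'}\rangle+\frac{C}{N\eta^2}.$$
The maximum over $\ell$ of the average on the right has bounded expectation. To see this, condition on block 1 and the crossing vectors of block 2, and apply Lemma 5(i) to diagonal matrices. The means are at most $C\operatorname{avg}|z|^{-1}$, and (6) bounds the summands.

Columns of $G$ are handled symmetrically. Hence $\mathbb E\|G\|_{\rm op}^2\le Ce(\eta)^2+o(1)$. Summing over the $4r^2$ pairs of families, w.h.p.
$$|\langle\hat m_1,\hat m_2\rangle-\langle\Pi_\eta\hat m_1,\Pi_\eta\hat m_2\rangle|\le E_\eta,\qquad \mathbb EE_\eta^2\le Ce(\eta)^2+o(1).\tag{8}$$

**Step 5: passage to the population.** The function $\Pi_\eta\hat m_\nu$ consists of finitely many linear functionals of $\theta$. Each differs from its complete-block average by a functional with expected squared norm $O_\eta(d/M)$.

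Apply Lemma 4(iv) within block $\nu$, and set $\theta_\nu=(a_{i(b)},h_{t(f)})$. This coupling changes the index uniformly by $o_P(1)$ and changes $\Delta$ by $o_P(1)$ in $L^2$. Since $\pi$ is bounded, the $\eta$-bin changes only on a set of probability $o_P(1)$. So (7) and (8) give
$$Q_{12}\ge V(\theta_1)+V(\theta_2)+\|\Pi_\eta(m_{\theta_1}-m_{\theta_2})\|_2^2-2E_\eta-o_P(1).$$

We have $\|m_\theta-\alpha x\pi\|_2^2\le C\mathbb E(\Delta_\theta-\alpha x)^2$, and $\|\Pi_\eta(x\pi)\|_2\ge c$ for small $\eta$. So the first three terms also control the difference between the two minimizers $\alpha$ in (4). Therefore
$$Q_{12}\ge c\min_\alpha\sum_{\nu=1,2}\operatorname*{avg}_{\text{block }\nu}(\Delta-\alpha X^*)^2-2E_\eta-o_P(1),$$
with $c$ independent of $\eta$. Since $\eta$ is arbitrary, the total error is $o_P(1)$.

The disjointness graph on the nine blocks is connected, and $X^*$ has mean square at least $c$ on each block. The sum over pairs of blocks is thus at least $c\min_\alpha\|\Delta-\alpha X^*\|^2-o_P(1)$. By incoherence, each $\Delta\in\mathcal T$ has a representation with $\|\theta\|\le C\|\Delta\|$. This proves the inequality with all bins included.

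By (7) with an indicator, the bins that miss $J_0$ contribute at most $(C\sup_{x\notin J_0}\pi(x)+o_P(1))\|\theta\|^2$. Since $\pi$ is continuous and vanishes at the ends of $\mathcal X$, a large enough $J_0$ makes this less than half of the lower bound. ∎

### B.3 Proof of Lemma 3

(i) Rounding the loadings to $K$ points shows that $\Theta^*=\phi^*(X^*)$ is within $CK^{-1/r}$ of a matrix of rank at most $K$. The optimality of $\hat\Theta$ and Lemma 6(ii) then give
$$\|\hat\Theta-\Theta^*\|\le CK^{-1/r}+O_P(\sqrt{Kd/M})=o_P(1).$$
Some element of $\mathcal N$ is within $O(L^{-1/4})$ of $(\phi^*)^{-1}$ on $\phi^*(\mathcal X)$. So the selected $g$ gives a function $\psi=g\circ\phi^*\in\Phi(\Xi^2)$ with $\|\psi(X^*)-\bar X\|=o_P(1)$.

By Lemma 4(iv), the kernel $\psi(b^\top f)$ is within $o_P(1)$ in $L^2$ of the closed set of kernels of rank at most $r$. The possible $\psi$ lie in a fixed compact set of strictly increasing functions in $C(\mathcal X)$. On this set the distance is continuous, and by Lemma 1(i) it vanishes only at linear functions. Hence $\psi$ is uniformly within $o_P(1)$ of some $\bar\lambda x$.

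(ii) Put $S=\bar B^\top B^*/n$. Projecting $\bar X-\bar\lambda X^*$ off and onto the columns of $\bar B$ gives
$$\|B^*-\bar BS\|\le C\delta_0,\qquad\|\bar F-\bar\lambda F^*S^\top\|\le\delta_0.$$
So $S$ and $S^{-1}$ are bounded. The choice $\lambda=\|\bar F\|^2/\langle\bar F,F^*S^\top\rangle$ gives the stated properties of $Z^\circ=(B^\circ,F^\circ)$.

For (3), let $\vartheta=(A,H)$ and $E=D\vartheta-\alpha X^\circ$. Then
$$\bar B^\top E/n=(\bar B^\top A/n)F^{\circ\top}+(H-\alpha F^\circ)^\top .$$
Thus $\|H-\alpha F^\circ\|\le C(\|E\|+|\mathcal A\vartheta|)$. The inner product with $\bar F$ gives the same bound for $|\alpha|$, and hence for $\|H\|$. The identity $AF^{\circ\top}=E-B^\circ(H-\alpha F^\circ)^\top$ then bounds $\|A\|$. ∎

## C. Proof of Theorem 1

Let $Z\in\mathcal C$ and $\theta=Z-Z^\circ=(A,H)$, with $\|\theta\|\le c_0$ for a small constant $c_0$. Write $X=X(Z)$, let $\phi$ be the fitted link, and put
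$$e=\phi(X)-\phi^*(X^*),\qquad \mathcal E^2=\|e\|_\Omega^2+|\mathcal A\theta|^2,\qquad \nabla=\nabla_Z\mathcal L(\phi,Z).$$
Below, $\bar\epsilon$ denotes quantities that are $O_P(\epsilon_1+\omega)$ and do not depend on $Z$. The residuals $e-u$ sum to zero, so $|\phi(0)|\le C$ and Lemma 6(iii) applies with $s=1$.

**The link step.** Let $g^\circ=(\phi^\circ)^{-1}$. The function $\phi+\Xi_1^{-1}(\mathrm{id}-g^\circ\circ\phi)$ belongs to $\Phi(\Xi_1)$. Indeed, its difference quotients have the form $a(1-a'/\Xi_1)+1/\Xi_1$ with $a,a'\in[1/\Xi_1,\Xi_1]$. Optimality of $\phi$ therefore gives $\langle e-u,X-g^\circ(\phi(X))\rangle_\Omega\ge0$.

The matrix $v=g^\circ(\phi(X))-X^\circ$ satisfies $e_kv_k\ge e_k^2/\Xi_1$ and $|v_k|\le\Xi_1|e_k|$. By Lemma 6(iii),
$$\langle e-u,X-X^\circ\rangle_\Omega\ge\langle e-u,v\rangle_\Omega\ge\Xi_1^{-1}\|e\|_\Omega^2-\bar\epsilon(\|e\|_\Omega+\|\theta\|+\bar\epsilon).\tag{9}$$

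**The factor step.** We have $D_Z\theta=X-X^\circ+AH^\top$, and w.h.p. $\|AH^\top\|_\Omega\le2c_0\|\theta\|$. So (9) and Lemma 6 give
$$\langle\nabla,\theta\rangle\ge c\mathcal E^2-Cc_0^2\|\theta\|^2-\bar\epsilon\|\theta\|-\bar\epsilon^2,\qquad\|\nabla\|\le C\mathcal E+\bar\epsilon.\tag{10}$$

**Rigidity.** Write $D\theta=\Delta+\alpha X^*$ with $\Delta\in\mathcal T$. The function $\psi=\phi^{-1}\circ\phi^*-(\lambda+\alpha)\,\mathrm{id}$ has bounded Lipschitz constant, and
$$\|\Delta-\psi(X^*)+AH^\top\|_\Omega\le\Xi_1\|e\|_\Omega .$$
By (2) and (3), $\|\theta\|\le C(\mathcal E+c_0\|\theta\|+\omega)$. For $c_0$ small, (10) becomes
$$\langle\nabla,\theta\rangle\ge c(\|\theta\|^2+\|\nabla\|^2)-\bar\epsilon^2 .$$

**Convergence.** Projection onto $\mathcal C\ni Z^\circ$ is nonexpansive. For $\zeta\le c$,
$$\|\theta_{j+1}\|^2\le(1-c\zeta)\|\theta_j\|^2+2\zeta\bar\epsilon^2 .$$
Since $\|\theta_0\|\le C\delta_0\le c_0$ and $\bar\epsilon=o_P(1)$, all iterates stay in the ball of radius $c_0$. Hence $\|\theta_j\|^2\le C\rho^j+\bar\epsilon^2$.

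The left side of (9) is at most $C\|e\|_\Omega\|\theta\|+\bar\epsilon\|\theta\|$, so $\|e\|_\Omega\le C\|\theta\|+\bar\epsilon$. This bounds the link term of $\mathcal V_j$ and proves (i). Part (ii) follows from Lemmas 2 and 3, and Lemma 7 with $s=1$. ∎

## D. Proof of Theorem 2

### D.1 One pair step

Every tolerance used in Algorithm 2 satisfies $\tau\to0$ and $\tau\ge\beta\max(\sigma\sqrt L,dL^4/M^2)$. So w.h.p. the indices of matched pairs differ by at most $C\tau$. For $\beta$ large, $\mathcal M$ also contains all pairs of Lemma 2 for some $w\asymp\tau$.

In case 3 this uses the convergence of the quantiles, which follows from the histogram claim. That convergence also confines the matched indices to a compact interval $J_1\subset\operatorname{int}\mathcal X$.

Put $R=\partial(X^\circ-g(y))$ and define the seminorm
$$\Gamma(R)=\sup_{\vartheta\ne0}\frac{\langle R,\partial D\vartheta\rangle_{\mathcal M}}{\|\vartheta\|+\|\partial D\vartheta\|_{\mathcal M}}\le\|R\|_{\mathcal M}.$$

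**Lemma 8.** *W.h.p., whenever $\theta=Z-Z^\circ$ has $\sqrt d\|\theta\|\le c$, the error $\theta^+$ after a pair step satisfies*
$$\|\theta^+\|\le C\big(\Gamma(R)+\sqrt d\,\|\theta\|\,\|R\|_{\mathcal M}+\sqrt d\,\|\theta\|^2\big).$$

*Proof.* Each entry has at most $CM(\tau+w_1)$ partners. So every matrix $E$ satisfies
$$\|\partial E\|_{\mathcal M}^2\le C\frac{M\tau+L^3}{M^2\tau}\,nT\|E\|^2\le Cd\|E\|^2.\tag{11}$$
The expected number of observed pairs in disjoint blocks with indices within $C\tau$ is $O(M^2\tau)$. Hence $\|\partial X^*\|_{\mathcal M}=O_P(\tau)=o_P(1)$. Lemma 2 and (3) now give
$$\|\vartheta\|\le C(\|\partial D\vartheta\|_{\mathcal M}+|\mathcal A\vartheta|).\tag{12}$$

Let $\theta=(A,H)$ and $\delta=\theta+\hat\vartheta$. Then $X(Z)+D_Z\hat\vartheta=X^\circ-AH^\top+D_Z\delta$. The normal equation in the direction $\delta$ reads
$$\|\partial D_Z\delta\|_{\mathcal M}^2+|\mathcal A\delta|^2=-\langle R-\partial(AH^\top),\partial D_Z\delta\rangle_{\mathcal M}.$$
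By (11), $\|\partial(D_Z-D)\delta\|_{\mathcal M}\le C\sqrt d\|\theta\|\|\delta\|$ and $\|\partial(AH^\top)\|_{\mathcal M}\le C\sqrt d\|\theta\|^2$. By (12), the left side is at least $c(\|\delta\|+\|\partial D\delta\|_{\mathcal M})^2$. Divide, and use $\|\theta^+\|\le\|\delta\|$. ∎

The next lemma shows that antisymmetric residuals largely cancel, however rough they are.

**Lemma 9.** *On two disjoint blocks, let $R_{kl}=K((X_k^*,u_k),(X_l^*,u_l))$ vanish off $\mathcal M$. Suppose that $K$ is deterministic and antisymmetric, with $|K|\le\varrho(x)\mathbf 1\{|x-x'|\le C\tau\}$. Then $\|R\|_{\mathcal M}=O_P(\|\varrho\|_2)$ and*
$$\Gamma(R)^2=O_P\Big(\|\varrho\|_2^2\Big(\frac{Ld}M+\frac d{M^2\tau}\Big)+L\min\{\tau\|\varrho\|_2^2,\ \tau^2\|\varrho\|_\infty^2\}\Big).$$

*Proof.* The first claim follows by taking expectations, since $\pi$ is bounded.

For a row $i$ of one block, put
$$G_i=\frac n{M^2\tau}\sum_{t,l}R_{(i,t),l}\,f_t,$$
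summing over observed $(i,t)$ in that block and observed $l$ in the other. Define $G_t$ for columns in the same way. By antisymmetry and the boundedness of $S^{\pm1}$,
$$\Gamma(R)^2\le\frac Cn\sum_i|G_i|^2+\frac CT\sum_t|G_t|^2.$$
By symmetry it suffices to bound $\mathbb E|G_i|^2$.

*Mean.* Let $\bar K$ be $K$ averaged over the two noises. It is antisymmetric because the noises are identically distributed. Given $b_i=b$, the mean of $G_i$ is a bounded multiple of
$$\frac1\tau\iint\bar K(x,x')q_b(x)\pi(x')=\frac1{2\tau}\iint\bar K(x,x')\,[q_b(x)\pi(x')-q_b(x')\pi(x)].$$
Fix $x'-x=v$ with $|v|\le C\tau$. By Lemma 4(i), the bracket has supremum norm at most $C/|b|$ and $L^1$ norm at most $C\min(1,\tau/|b|)$. The squared mean is therefore bounded by both
$$C\|\varrho\|_\infty^2\min(1,\tau/|b|)^2\quad\text{and}\quad C\|\varrho\|_2^2\,|b|^{-1}\min(1,\tau/|b|).$$
Averaging over $b$ gives the last term of the claim.

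*Variance.* Given $b_i$, the summands have a common mean, and two of them are independent unless they share another row or column. Each remaining covariance is at most the expected product of the norms.

Apart from sampling probabilities, this expected product is at most $C\tau\|\varrho\|_2^2$ for identical summands and $C\tau^2L\|\varrho\|_2^2$ for distinct ones. For the latter bound, if $l\ne l'$, condition on the block of $i$ and use Lemma 4(ii). If $l=l'$, condition on $X_l^*$ and use Lemma 4(ii) with the bound $|K|\le\varrho(x')$, which follows from antisymmetry.

Weighted by their sampling probabilities, there are $O(M^2/n)$ identical pairs. The weighted number of dependent distinct pairs is at most
$$C\Big(\frac{M^2}n\Big)^2\Big(\frac1{\min(n,T)}+\frac nM\Big)\le C\Big(\frac{M^2}n\Big)^2\frac dM .$$
Multiplying by $(n/(M^2\tau))^2$ completes the proof. ∎

### D.2 The factors

Write $\lessapprox$ for an $O_P$ bound up to a fixed power of $L$. Algorithm 1 leaves $\|\theta\|^2\lessapprox\epsilon_1^2+M^{-2}$.

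**Case 1.** For $\sigma^2>M/d^3$, this is $\lessapprox\sigma^2d/M$.

**Case 2.** Here $\|\theta\|^2\lessapprox(\sigma^2/M)^{2/3}\le d^{-2}$ and $1/M\le\tau_*\lessapprox\sigma$. Also $\sigma^2\le d/M$, since $M\le d^2$.

Apply Lemma 9 to $K=x-x'$, multiplied by the indicator that the pair is matched and $|u|,|u'|\le\sigma_1$. W.h.p. this equals $R/\lambda$, and we may take $\varrho=C\tau_*\mathbf 1_{\mathcal X}$. By Lemma 8,
$$\|\theta^+\|^2\lessapprox\sigma^2\Big(\frac dM+\sigma^2+\frac1d\Big)+d\Big(\frac{\sigma^2}M\Big)^{4/3}\le C\frac{\sigma^2d}M .$$

**Case 3, warm-up.** We start with $\|\theta\|=O_P(L^3/M)$. Compare the fitted $g$ with a spline approximation of $g^\circ$. This shows that $\psi=g\circ\phi^*-\lambda\,\mathrm{id}\in\mathcal H^s(C)$ satisfies
$$\|\psi(X^*)\|_\Omega\le C(\|\theta\|+\sigma_1+M^{-s}).$$
Moreover $X_k^\circ-g(y_k)=-\psi(X_k^*)+O(\sigma_1)$.

Let $w_2\asymp L^4/M$ be dyadic, and let $I(x)$ be the $w_2$-bin of $x$ together with its two neighbors. For any $\tau\le\beta L^3/M$ used by the algorithm, we get $|R_{kl}|\le\varrho(X_k^*)$, where
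$$\varrho(x)=C\big(\sigma_1+\tau\operatorname{Lip}_{I(x)}(\psi)\big)\mathbf 1_{J_1}(x).$$
We may take $J_1$ to be a union of $w_2$-bins. By Lemma 7,
$$\|\varrho\|_2\le C\sigma_1+C\frac\tau{w_2}\big(\|\theta\|+\sigma_1+w_2^s\big).\tag{13}$$

In the warm-up $\tau\asymp w_1$, so the histogram bound gives $\|R\|_{\mathcal M}\le C\|\varrho\|_2$. Also $\tau/w_2=O(1/L)$. On one event, valid for all rounds, Lemma 8 gives
$$\|\theta^+\|\le\tfrac12\|\theta\|+C(\sigma_1+w_2^s).$$
The warm-up therefore ends with $\|\theta\|\lessapprox\varepsilon_0:=\sigma+M^{-s}\le2/M$.

**Case 3, last step.** The same conclusion holds on each block $\mathsf c$, with a scale $\lambda_{\mathsf c}$ determined by that block. Hence $|\hat\alpha_{\mathsf c}-\lambda/\lambda_{\mathsf c}|\lessapprox\varepsilon_0$. The residual is $R=\lambda R'+R''$, where
$$R'=\partial\big(X^*-g^{\mathsf c}(y)/\lambda_{\mathsf c}\big),\qquad\|R''\|_{\mathcal M}\lessapprox\varepsilon_0\tau_* .$$

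Block $\mathsf c$ is independent of the two blocks on which it is used. Given $\mathsf c$, Lemma 9 applies to $R'$, with the same indicators as in Case 2. The definition of $\tau_*$ and (13) give
$$\tau_*\lessapprox\frac1M,\qquad\|\varrho\|_2\lessapprox\sigma+\tau_*M^{1-s}\lessapprox\sigma+\frac d{M^{s+1}},$$
$$\frac d{M^2\tau_*}\le\min\Big\{1,\ \frac dM+\frac d{\sigma M^{s+1}}\Big\}.$$
Thus $\Gamma(R')^2\lessapprox\mathfrak R$.

Up to logarithms, the squares of the remaining terms in Lemma 8 are bounded by $\varepsilon_0^2M^{-2}$, $d\varepsilon_0^2\|\varrho\|_2^2$ and $d\varepsilon_0^4$. Each is $\lessapprox\mathfrak R$. This proves the bound on $\hat Z$, and hence on $\mathcal D$.

### D.3 The link

Compare $\hat\phi$ with a spline approximation of $\phi^\circ$. The least-squares inequality and Lemma 6(iii) give
$$\|\hat\phi(\hat X)-\phi^*(X^*)\|_\Omega\le C(\|\hat Z-Z^\circ\|+\epsilon_s+M^{-s}).$$
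By Lemma 6(i), we may replace $\hat X$ by $\lambda X^*$. Now apply Lemma 7 and use $\mathfrak R\le C\mathfrak J$. ∎

## E. Proof of Theorem 3

By symmetry assume $n\ge T$.

### E.1 Reduction to testing one row

We use Assouad's method. The loading density is bounded below on some cube. For small $\varepsilon$, the loadings can therefore be generated as follows. With a small constant probability, row $i$ is *free*, and
$$b_i=b_i^0+\varsigma_i\varepsilon e_1,$$
where $b_i^0$ is uniform on a smaller cube and $\varsigma_i$ is a fair sign. Otherwise $b_i$ is drawn from the remaining part of the law. Reveal $\Omega$, $F^*$ and everything about the loadings except the signs.

Suppose two sign vectors both give $\mathcal D(\hat X)\le c_1\varepsilon^2$. Their matrices are then proportional up to error $C\sqrt{c_1}\varepsilon$. They agree on the non-free rows, which w.h.p. carry a constant share of the norm. So the matrices are within $C\sqrt{c_1}\varepsilon$ of each other, and the sign vectors differ in at most $Cc_1n$ places.

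Suppose also that no test of a single sign, given all other signs, has error probability below $1/4$. Then every decoder makes at least $cn$ errors with probability at least $c$. Taking $c_1$ small yields $\mathbb P(\mathcal D\ge c_1\varepsilon^2)\ge c$.

It therefore suffices to make the expected squared Hellinger distance between $\varsigma_i=1$ and $\varsigma_i=-1$ a small constant. For the identity link it is at most $C(M/n)\varepsilon^2/\sigma^2$. This proves the bound $c\sigma^2d/M$.

### E.2 Small noise

Put $w=1/(ML)$ and $\mathsf a=w^s/L$. We claim that we can also take
$$\varepsilon^2=c\max\{\sigma\mathsf an/M,\ (\mathsf an/M)^2\}.\tag{14}$$
Together with E.1, this proves the factor bound. If $\sigma>\mathsf a$, the claim follows from E.1. So assume $\sigma\le\mathsf a$, which implies $\varepsilon=o(w)$.

**The prior.** Let $\Lambda$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Independently of the factors and the sample, draw
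$$\phi(x)=x+\mathsf a\sum_j\Lambda(x/w-j)\sum_{q\ge0}4^{-q}\xi_{jq}(x/w-j)^q .$$
Here $j$ runs over $O(1/w)$ cells covering $\mathcal X$, and the $\xi_{jq}$ are independent standard normals. W.h.p. $|\xi_{jq}|\le C\sqrt{L+q}$ for all $j,q$. Then $\phi-\mathrm{id}\in\mathcal H^s(C/\sqrt L)$, so $\phi$ satisfies Assumption 1.

**Good entries.** Fix a free row $i$. For an observed entry $k$ in that row, let $x_k^\pm$ be its two possible indices. Evaluate row $i$ at $\varsigma_i=1$. Call $k$ *good* if the observed entries with index within $10w$ of $x_k^+$, including $k$, lie in distinct rows and distinct columns.

By Lemma 4(i) and (ii), $k$ fails to be good with probability at most
$$C(Mw+M^2w^2L)/T\le C/(TL).$$
So w.h.p. every observed entry of row $i$ is good.

Let $U_k=\prod_l8w/|X_l^*-x_k^+|$, where $l$ runs over the other observed entries with index within $3w$ of $x_k^+$. Indices in distinct rows and columns are independent with bounded density. With $\alpha=1-1/L$,
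$$\mathbb E[U_k^\alpha;\ k\text{ good}]\le\sum_{q\ge0}\frac1{q!}\Big(CM\int_{-3w}^{3w}\Big(\frac{8w}{|x|}\Big)^\alpha dx\Big)^q\le e^{CMwL}\le C.\tag{15}$$

**Conditional laws.** Suppose all observed entries of row $i$ are good, and assign to each $k$ the cell whose center is nearest to $x_k^+$. These cells have disjoint supports. Reveal the coefficients of all other cells, and the values of $\phi$ at all observed indices outside row $i$. The law of this information does not depend on $\varsigma_i$.

Given this information, the responses in row $i$ are independent, with laws $N(\mu_k^\pm,(v_k^\pm)^2+\sigma^2)$. Averaging over the prior,
$$\mathbb E(\mu_k^+-\mu_k^-)^2+(v_k^+-v_k^-)^2\le\mathbb E\big(\phi(x_k^+)-\phi(x_k^-)\big)^2\le C\varepsilon^2 .$$

To bound $v_k^+$ from below, consider the coefficient vector in the cell of $k$ that produces the polynomial $\prod_l(x-X_l^*)/w$. If the product has $q$ factors, this vector has norm at most $8^q$. Moving along it changes no revealed value, so
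$$v_k^+\ge\mathsf a/U_k.$$

The squared Hellinger distance between $N(\mu,a^2)$ and $N(\mu',a'^2)$ is at most $C[(\mu-\mu')^2+(a-a')^2]/(a^2+a'^2)$. So entry $k$ contributes at most
$$C\min\Big\{1,\frac{\varepsilon^2}{\sigma^2},\frac{\varepsilon^2U_k^2}{\mathsf a^2}\Big\}\le C\min\Big\{1,\frac\varepsilon\sigma\Big\}\frac\varepsilon{\mathsf a}\,U_k^\alpha .$$
Here we used $\min(x,x')\le x^{1-\alpha/2}x'^{\alpha/2}$ and $(\mathsf a/\varepsilon)^{1/L}\le C$.

By (15), the expected total over the row is at most
$$C\frac Mn\min\Big\{1,\frac\varepsilon\sigma\Big\}\frac\varepsilon{\mathsf a}+o(1).$$
This is a small constant under (14). Averaging over the prior gives a fixed admissible link for which the lower bound holds.

### E.3 The link

Since $\mathcal V\ge\mathcal D$, it remains to obtain the two nonparametric terms of $\mathfrak J$. Reveal $X^*$. In the middle third of $J$, add to the identity about $c/w$ disjoint smooth bumps of width $w$ and height $cw^s$, with independent fair signs.

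Flipping one sign has expected squared Hellinger distance at most $CMw\min(1,w^{2s}/\sigma^2)$. This is small for
$$w=c\max\{M^{-1},(\sigma^2/M)^{1/(2s+1)}\}.$$

Suppose two sign vectors both give $\mathcal V<c_1w^{2s}$, with scales $\lambda$ and $\lambda'$. The matrix term forces $|\lambda/\lambda'-1|\le C\sqrt{c_1}w^s$. By a change of variables and the Lipschitz bound, the two links are then within $C\sqrt{c_1}w^s$ in $L^2$ on the middle third of $J$. So the sign vectors differ in at most $Cc_1/w$ places.

The argument of E.1 now gives $\mathcal V\ge cw^{2s}$ with probability at least $c$. ∎
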